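# A short convergence proof for the relaxed Halpern projection algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a nonempty intersection of finitely many level sets $\{x: c_i(x)\le 0\}$ in a real Hilbert space, where each $c_i$ is a real-valued convex function whose subdifferential is everywhere nonempty and is bounded on bounded sets. He, Zhao and Luo proved that their relaxed Halpern algorithm converges in norm to the projection $P_Cu$ whenever its parameters $\lambda_n\in(0,1)$ tend to zero and have infinite sum. We give a short, self-contained proof under the same hypotheses. It consists of one recursive inequality and a lower estimate for the penalized distance appearing in it. It needs no preliminary bound on the iterates, no comparison of consecutive iterates, and no subsequence lemma of He–Yang or Maingé type.

**MSC:** 47H09; 47J25; 65J15

**Keywords:** Halpern iteration; subgradient projection; best approximation; strong convergence

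## 1 Introduction

Consider a nonempty closed convex set $C$ in a real Hilbert space $H$. Every $u\in H$ has a unique nearest point $P_Cu$ in $C$, and this is the only point of $C$ satisfying

$$\langle u-P_Cu,\;y-P_Cu\rangle\le 0\quad\text{for all }y\in C. \tag{1.1}$$

When $C$ is an intersection, one would like to find $P_Cu$ by treating one set at a time. Alternating projections achieve this for two closed subspaces, by a theorem of von Neumann [1]. For two intersecting closed convex sets, Bregman [2] obtained weak convergence to some common point, which need not be the nearest one, and Hundal [3] showed that norm convergence can fail. The iteration of Halpern [4] addresses both defects by averaging with $u$ at every step. Separately, the cost of projecting onto a level set can be avoided by projecting onto a half-space that contains it, as in Censor and Lent [5] and Fukushima [6].

He, Zhao and Luo [7] combined these two devices. For

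$$C=\bigcap_{i=1}^m C^i\neq\emptyset,\qquad C^i=\{x\in H:c_i(x)\le0\}, \tag{1.2}$$

they studied the scheme

$$x^{n+1}=\lambda_nu+(1-\lambda_n)P_{C_n^m}\cdots P_{C_n^1}x^n, \tag{1.3}$$

in which $\lambda_n\in(0,1)$ and $C_n^i$ is obtained by linearizing the convex function $c_i$. Their main result [7, Theorems 3.2 and 3.4] is that $x^n\to P_Cu$, provided that $\lambda_n\to0$, $\sum\lambda_n=\infty$, and each $\partial c_i$ is everywhere nonempty and bounded on bounded sets.

Their proof relies on a lemma of He and Yang [8] about two coupled recursive inequalities. Related results are often proved by separating a monotone from a nonmonotone case and using a lemma of Maingé [9]; see, for example, [10]. Aoyama, Kimura and Kohsaka [11] proved an abstract theorem for sequences of operators, from which Aoyama [12] derived short proofs of other Halpern-type theorems. More recently, Barros *et al.* [13] treated projection-type operators in $\mathbb R^n$, using a subsequence lemma of their own.

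Our aim is to prove the theorem of [7] directly. We work with the single quantity

$$q_n=(\text{distance from $u$ after the $m$ projections})^2+\frac{\text{sum of the squared projection steps}}{\lambda_n}.$$

The error recursion gives convergence as soon as $\liminf q_n\ge \operatorname{dist}(u,C)^2$. To check this inequality, one only has to look at subsequences on which $q_n$ is bounded. On such a subsequence, the first term of $q_n$ supplies a weak cluster point and the second forces it to lie in $C$.

The ingredients have precedents. Writing Halpern's recursion with squared distances from $u$, in place of inner products, is the approach used in CAT(0) spaces by Saejung [14]. Dividing a residual by $\lambda_n$ to keep it in a single recursion is a device from the literature on split feasibility and split fixed point problems (we recall it from [15, 16], and do not claim to identify its first use). The last three lines of our proof are the usual proof of Xu's lemma [17, Lemma 2.5]. What we add is the combination of the first two devices into a sum of nonnegative terms, which provides all the compactness that is needed.

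Section 2 records two elementary formulas. Section 3 contains the algorithm and the proof, followed by the version with exact projections. Section 4 compares the argument with earlier ones.

## 2 Preliminaries

We write $\to$ for convergence in norm and $\rightharpoonup$ for weak convergence. Two textbook facts about the latter are used:

- Every bounded sequence in $H$ has a weakly convergent subsequence.
- If $y^n\rightharpoonup y$, then $\|y\|\le\liminf_n\|y^n\|$.

The subdifferential $\partial f(x)$ of a function $f:H\to\mathbb R$ consists of the vectors $g$ for which

$$f(y)\ge f(x)+\langle g,y-x\rangle\quad\text{for all }y\in H. \tag{2.1}$$

If $\partial f(x)\ne\emptyset$ for every $x$, then (2.1) shows that $f$ is a supremum of continuous affine functions, so its level sets are closed and convex.

**Lemma 2.1** *For $u,y,p\in H$ and $\lambda\in\mathbb R$,*

$$\|\lambda u+(1-\lambda)y-p\|^2=\lambda\|u-p\|^2+(1-\lambda)\bigl(\|y-p\|^2-\lambda\|u-y\|^2\bigr). \tag{2.2}$$

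*If $K\subset H$ is closed and convex and $p\in K$, then*

$$\|P_Ky-p\|^2\le\|y-p\|^2-\|y-P_Ky\|^2. \tag{2.3}$$

*Proof* Both sides of (2.2) expand to $\lambda^2\|u-p\|^2+(1-\lambda)^2\|y-p\|^2+2\lambda(1-\lambda)\langle u-p,y-p\rangle$. In (2.3), the left side minus the right side equals $2\langle y-P_Ky,\,p-P_Ky\rangle$, which is nonpositive by (1.1). $\square$

## 3 Iterative algorithms

The standing hypotheses are those of [7]. The functions $c_1,\dots,c_m:H\to\mathbb R$ are convex, each $\partial c_i$ is nonempty at every point and bounded on bounded sets, and the set $C$ in (1.2) is nonempty. We treat all $m\ge1$ at once. Here is scheme (1.3), with names for its intermediate points.

**Algorithm 3.1** Fix $u,x^0\in H$ and a sequence $(\lambda_n)$ in $(0,1)$. Given $x^n$, put $z_0^n=x^n$. For $i=1,\dots,m$, choose any $\xi_n^i\in\partial c_i(z_{i-1}^n)$ and put

$$C_n^i=\bigl\{x\in H: c_i(z_{i-1}^n)\le\langle\xi_n^i,\,z_{i-1}^n-x\rangle\bigr\},\qquad z_i^n=P_{C_n^i}z_{i-1}^n .$$

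Then set

$$x^{n+1}=\lambda_nu+(1-\lambda_n)z_m^n .$$

By (2.1) we have $C\subset C_n^i$. Thus $C_n^i$ is a closed half-space or all of $H$, and the algorithm is well defined.

**Theorem 3.2** (He, Zhao and Luo [7, Theorem 3.4]) *Under the standing hypotheses, if $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$, then the iterates of Algorithm 3.1 satisfy $x^n\to P_Cu$.*

*Proof* Put $p=P_Cu$, $d=\|u-p\|$, $s_n=\|x^n-p\|^2$ and

$$q_n=\|u-z_m^n\|^2+\frac1{\lambda_n}\sum_{i=1}^m\|z_{i-1}^n-z_i^n\|^2 .$$

Apply (2.2), and then apply (2.3) to each of the sets $C_n^m,\dots,C_n^1$, all of which contain $p$:

$$\begin{aligned}
s_{n+1}&=\lambda_nd^2+(1-\lambda_n)\bigl(\|z_m^n-p\|^2-\lambda_n\|u-z_m^n\|^2\bigr)\\
&\le\lambda_nd^2+(1-\lambda_n)(s_n-\lambda_nq_n).
\end{aligned}\tag{3.1}$$

We claim that $\ell:=\liminf_n q_n\ge d^2$. We may assume $\ell<\infty$, and we work along a subsequence on which $q_n\to\ell$. There $(z_m^n)$ is bounded, and $\|z_{i-1}^n-z_i^n\|^2\le\lambda_nq_n\to0$ for each $i$. Hence $(z_0^n),\dots,(z_m^n)$ are all bounded and, along a further subsequence, converge weakly to one point $w$. The corresponding subgradients $\xi_n^i$ are bounded by hypothesis. Choose $g_i\in\partial c_i(w)$. By (2.1) and the fact that $z_i^n\in C_n^i$,

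$$\begin{aligned}
c_i(w)&\le c_i(z_{i-1}^n)+\langle g_i,\,w-z_{i-1}^n\rangle\\
&\le\langle\xi_n^i,\,z_{i-1}^n-z_i^n\rangle+\langle g_i,\,w-z_{i-1}^n\rangle\longrightarrow0 .
\end{aligned}$$

So $w\in C$. Since $z_m^n\rightharpoonup w$ and $\|u-z_m^n\|^2\le q_n$, we get $d^2\le\|u-w\|^2\le\ell$, as claimed.

Now let $\varepsilon>0$. By the claim and $\lambda_n\to0$, there is an $N$ with $(1-\lambda_n)q_n\ge d^2-\varepsilon$ for all $n\ge N$. For these $n$, (3.1) gives $s_{n+1}-\varepsilon\le(1-\lambda_n)(s_n-\varepsilon)$, and therefore

$$s_{n+1}-\varepsilon\le s_N\prod_{k=N}^n(1-\lambda_k)\le s_N\exp\Bigl(-\sum_{k=N}^n\lambda_k\Bigr)\longrightarrow0 .$$

As $\varepsilon$ is arbitrary, $s_n\to0$. $\square$

The remaining convergence result of [7] concerns exact projections. It is a special case of Theorem 3.2.

**Algorithm 3.3** Let $C^1,\dots,C^m\subset H$ be closed convex sets with nonempty intersection $C$. Fix $u,x^0\in H$ and a sequence $(\lambda_n)$ in $(0,1)$, and iterate

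$$x^{n+1}=\lambda_nu+(1-\lambda_n)P_{C^m}\cdots P_{C^1}x^n .$$

**Theorem 3.4** (cf. [7, Theorem 3.6]) *If $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$, then the iterates of Algorithm 3.3 satisfy $x^n\to P_Cu$.*

*Proof* Take $c_i=\operatorname{dist}(\cdot,C^i)$. This function is convex and $1$-Lipschitz, so all its subgradients have norm at most $1$. By Theorem 3.2, it suffices to exhibit at each $z\in H$ a subgradient $\xi$ for which the projection step of Algorithm 3.1 sends $z$ to $y=P_{C^i}z$.

If $z\in C^i$, take $\xi=0$. Otherwise take $\xi=(z-y)/\|z-y\|$. For every $x\in H$, the Cauchy–Schwarz inequality and (1.1) give

$$c_i(x)\ge\langle\xi,x-P_{C^i}x\rangle\ge\langle\xi,x-y\rangle=c_i(z)+\langle\xi,x-z\rangle .$$

Thus $\xi\in\partial c_i(z)$, and the associated half-space is $\{x:\langle\xi,x-y\rangle\le0\}$. By (1.1), the projection of $z$ onto it is $y$. $\square$

## 4 Comparison with earlier proofs

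The proof of Theorem 3.2 shares with [7] the projection inequality (2.3) and the verification that a weak cluster point is feasible. The following parts of the proof in [7] are no longer needed.

1. **The preliminary induction bounding $(x^n)$.** We use boundedness along one subsequence only, where it is read off from $q_n$.
2. **The second recursion and the He–Yang lemma** [7, (3.8) and Lemma 2.2]. Inequality (3.1) holds all the required information, and it is solved by multiplying the factors $1-\lambda_k$. Maingé's lemma and its monotonicity cases, which play the same role elsewhere, do not enter either.
3. **The estimate $\|x^{n_k+1}-x^{n_k}\|\to0$** [7, (3.13)]. All the points in $q_n$ belong to the same round of projections, so no index has to be shifted.
4. **The upper limit of $\langle u-p,x^{n_k+1}-p\rangle$** [7, (3.14)]. It is replaced by the inequality $\|u-w\|\ge d$ for $w\in C$, which is the definition of the nearest point.

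Neither of the two devices credited in the introduction gives all of this alone. Dividing the residual by $\lambda_n$ in the usual inner-product recursion removes item 2. However, it leaves the term $\langle u-p,x^{n+1}-p\rangle$, which has no sign and is what items 1, 3 and 4 are there to control. The squared-distance recursion without the residual gives no information on feasibility, which then needs its own argument. Used together, the two devices reduce the theorem to the inequality $\liminf q_n\ge d^2$.
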